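\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
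\newcommand{\ep}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\1}{\mathbf{1}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Markovian feedback in linear-quadratic stochastic Volterra control with fractional kernels: Lower bounds and a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamaguchi and Wang observed that the optimal feedback of a linear-quadratic stochastic Volterra control problem is Markovian when the drift is not controlled. We ask how far this extends if every Borel function of time and the current state is admitted as a feedback. The state is scalar, the cost is uniformly convex, and the drift and diffusion kernels behave like $(t-s)^{\beta-1}$ and $(t-s)^{H-1/2}$ with $\beta>1/2$ and $H>0$. For $H\leq\beta$ and $H\neq1/2$, we give a condition on the solution of the Riccati--Volterra equation under which all such feedbacks stay a positive distance from the optimal cost. For noisy fractional equations with constant coefficients and unit weights, this proves the converse of the observation for all but at most one free term. The restriction $H\leq\beta$ is sharp for $1<\beta<2$: with additive noise and $H>\beta$, Lipschitz Markovian feedbacks approximate every adapted control. For additive noise in dimension at least two, the same threshold holds for all $1/2<\beta<2$.
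\end{abstract}

\noindent\textbf{Keywords:} Linear-quadratic control; stochastic Volterra integral equation; Markovian feedback; Riccati--Volterra equation.

\noindent\textbf{2020 Mathematics Subject Classification}: 60H20; 93E20; 93B52; 60G22.


\section{Introduction}

A linear-quadratic (LQ) stochastic Volterra control problem is specified by a linear stochastic Volterra integral equation (SVIE) and a quadratic cost. We work with the scalar SVIE
\begin{equation}\label{eq_state}
\begin{split}
X(t)=x(t)&+\int^t_0\{A(t,s)X(s)+B(t,s)u(s)\}\,\diff s\\
&+\int^t_0\{C(t,s)X(s)+D(t,s)u(s)+\sigma(t,s)\}\,\diff W(s),\quad t\in(0,T),
\end{split}
\end{equation}
and the cost functional
\begin{equation}\label{eq_cost}
J(x;u):=\bE\Bigl[\int^T_0\{Q(t)X(t)^2+2\langle S(t)X(t),u(t)\rangle+\langle R(t)u(t),u(t)\rangle\}\,\diff t\Bigr].
\end{equation}
The coefficients and the free term $x\in L^2(0,T)$ are deterministic. The control $u$ is $\bR^\ell$-valued, adapted and square-integrable. The value is $V(x):=\inf_uJ(x;u)$.

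For a stochastic differential equation (SDE) with a uniformly convex cost, the optimal control is an affine function of the current state. For Volterra equations, the known feedback formulas use memory. Such formulas were derived by Pritchard and You \cite{PrYo96} and by Han, Lin and Yong \cite{HaLiYo21} in the deterministic case, and by Abi Jaber, Miller and Pham \cite{AbMiPh21} for a class of convolution SVIEs. Hamaguchi and Wang \cite{HaWa1,HaWa2} treated singular non-convolution kernels. They wrote the optimal control as a \emph{causal feedback}
\begin{equation}\label{eq_causal}
\hat u(t)=\hat\Xi(t)\hat X(t)+\int^T_t\hat\Gamma(s,t)\hat\Theta(s,t)\,\diff s+\hat v(t).
\end{equation}
Here the \emph{forward state} $\Theta(s,t)$ is the right-hand side of the equation for $X(s)$ with both integrals stopped at time $t$, and the gains come from a Riccati--Volterra equation. They also discovered that $B=0$ implies $\hat\Gamma=0$ \cite[Remark 5.7]{HaWa2}. Thus a controller acting only on the diffusion needs no memory. Wang, Yong and Zhou \cite{WaYoZh22} found this independently for regular kernels.

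Our aim is to find out whether the hypothesis $B=0$ can be weakened. We allow arbitrary Borel feedbacks $u(t)=\phi(t,X(t))$, which may be tailored to $x$, and we ask only that they approach the value. The quantity of interest is therefore the \emph{Markovian gap}
\begin{equation*}
\cG(x):=\inf\{J(x;u)\,|\,u(t)=\phi(t,X(t))\text{ for some Borel }\phi\}-V(x).
\end{equation*}
Knowing that $\hat\Gamma\neq0$ does not settle whether $\cG(x)>0$, for two reasons. First, the integral in \eqref{eq_causal} may be a function of $\hat X(t)$, as it is for SDEs. Second, a nonlinear feedback may record the past in very small displacements of the state and read it back later. The gap can then vanish although no Markovian feedback is optimal.

Suppose that the drift kernels behave like $(t-s)^{\beta-1}$ and the diffusion kernels like $(t-s)^{H-1/2}$, and that the cost is uniformly convex (Assumptions \ref{assum_kernel} and \ref{assum_convex}). In a short time $h$, a bounded drift moves the state by about $h^\beta$ and the noise moves it by about $h^H$. Our results show that the comparison of these two exponents is decisive.
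\begin{itemize}
\item[(i)]
Let $H\leq\beta$ and $H\neq1/2$. Then $\cG(x)>0$ unless an explicit pairing of $B$ with the optimal diffusion kernel vanishes wherever the optimal state is nondegenerate (Theorem \ref{theo_necessary}). For the constant-coefficient problem \eqref{eq_model} with a nontrivial noise term, and for all but at most one $x$, it follows that
\begin{equation*}
\cG(x)=0\quad\Longleftrightarrow\quad B=0
\end{equation*}
(Corollary \ref{cor_converse}). The control may enter the diffusion.
\item[(ii)]
Let $H\leq\beta$, and replace $B$ by $\ep B$. We bound the gap above and below at order $\ep^2$ by conditional variances. The two constants agree if the optimal state for $\ep=0$ is nondegenerate (Theorem \ref{theo_second_order}).
\item[(iii)]
For the equation with additive noise in $\bR^d$, the Markovian controls form a \emph{closed} set if $H\leq\beta$. If $H>\beta$, they are \emph{dense} among all adapted controls, provided that $1<\beta<2$, or that $d\geq2$ and $1/2<\beta<2$ (Theorem \ref{theo_threshold}). In the dense case the gap is zero, it is not attained, and affine feedbacks have a positive gap.
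\end{itemize}

Two earlier results are closest to (i). Gong and Wang \cite{GoWa24} showed, for bounded kernels, that the optimal control need not be a linear combination of $X(t)$ and an integral of the past states. Friesen, Gerhold and Wiedermann \cite{FrGeWi25} proved that a broad class of SVIEs with H\"older coefficients are not Markov processes, by exhibiting a second Volterra functional which is not a function of $X(t)$. Lemma \ref{lemm_forward} below follows the same idea. Both works concern an exact representation for one process. A lower bound for $\cG$ must hold along every sequence of feedbacks, with no continuity and with control only of an $L^2$-norm. The method of freezing coefficients \cite{FoPr10} does not reach this situation: in the form of \cite[Theorem 2.2]{FrGeWi25}, it requires a H\"older diffusion coefficient and, for a merely measurable drift, the strict inequality $H<\beta$. For SDEs, measurable coefficients are handled by Krylov's estimate \cite{Kr80}.

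Instead of freezing the coefficients once, we update a prediction of $X(t)$ on all time scales. The prediction errors form a Littlewood--Paley square function, and an entropy argument uses only their squares. That argument rests on the logarithmic transformation \cite{Fl78} and is related to the entropy estimates of \cite{BoRoSh16}. It yields convergence in total variation, whose role in the stability of information structures is known from \cite{YuLi12}. The idea behind (iii), signalling through a quantized state, goes back to Witsenhausen \cite{Wi68}; see also \cite{MiSa99}.

Section \ref{section_formulation} defines the gap, and Section \ref{section_preliminaries} collects what we use from \cite{HaWa2}. Section \ref{section_TV} contains the total variation estimates. We prove (i) and (ii) in Section \ref{section_lower}, and (iii) in Section \ref{section_threshold}. Three auxiliary lemmas are deferred to the Appendix.

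\subsection*{Notation}

The state and the Brownian motion $W$ have the same dimension $d$. We take $d=1$ except in Sections \ref{section_TV} and \ref{section_threshold} and in Lemma \ref{lemm_Gaussian}. The augmented filtration of $W$ is $\bF=(\cF_t)$. We often use that $\bE[\xi|\cF_{t-h}]\to\xi$ in $L^2$ as $h\downarrow0$ for $\xi\in L^2(\cF_t)$.

The space of square-integrable progressively measurable processes on $(0,T)$ is $L^2_\bF$, with norm $\|\cdot\|$, and $\cU$ is the space of $\bR^\ell$-valued ones. Identities between processes hold $\diff t\otimes\bP$-a.e. Conditional expectations given $X(t)$ are taken to be Borel functions of $(t,X(t))$. We put $\triangle:=\{(t,s)\,|\,0<s<t<T\}$ and
\begin{equation*}
(\Gamma\cdot\Theta)(t):=\int^T_t\Gamma(s,t)\Theta(s,t)\,\diff s.
\end{equation*}
For $\alpha>0$, $k_\alpha(t)$ is the multiple of $t^{\alpha-1}$ with Laplace transform $z^{-\alpha}$, so that $k_\alpha*k_{\alpha'}=k_{\alpha+\alpha'}$. We write $\cN(m,\mathsf V)$ for a Gaussian law and $\|\mu\|_\TV:=\sup_{|F|\leq1}|\int F\,\diff\mu|$. The constant $K$ may change from line to line.


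\section{Markovian controls and the gap}\label{section_formulation}

We impose two conditions on \eqref{eq_state} and \eqref{eq_cost}.

\begin{assum}\label{assum_kernel}
$Q$, $S$ and $R=R^\top$ are bounded and measurable. There are $\beta>1/2$ and $H>0$ such that
\begin{equation*}
(A,B)(t,s)=(t-s)^{\beta-1}(A^\circ,B^\circ)(t,s),\quad(C,D,\sigma)(t,s)=(t-s)^{H-1/2}(C^\circ,D^\circ,\sigma^\circ)(t,s).
\end{equation*}
The functions marked by $\circ$ are bounded and Borel on the closure of $\triangle$, and H\"older continuous in $t$ uniformly in $s$.
\end{assum}

\begin{assum}\label{assum_convex}
There is $\lambda>0$ such that the cost with $x=0$ and $\sigma=0$ is at least $\lambda\|u\|^2$ for every $u\in\cU$.
\end{assum}

The weights need not be nonnegative. Under these assumptions there is a unique optimal control $\hat u$, and
\begin{equation}\label{eq_coercive}
J(x;u)-V(x)\geq\lambda\|u-\hat u\|^2,\quad u\in\cU.
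\end{equation}

\begin{defi}
A control $u\in\cU$ with state $X$ is \emph{Markovian} if $u(t)=\phi(t,X(t))$ for a Borel function $\phi$. The set of these controls is $\cM(x)$. The subset for which $\phi$ can be chosen Lipschitz in the state, uniformly in $t$, with $\phi(\cdot,0)\in L^2$, is $\cM_\Lip(x)$. We define
\begin{equation*}
\cG(x):=\inf_{u\in\cM(x)}J(x;u)-V(x),\quad\cG_\Lip(x):=\inf_{u\in\cM_\Lip(x)}J(x;u)-V(x).
\end{equation*}
\end{defi}

\begin{rem}
The definition of $\cM(x)$ does not require uniqueness for the closed-loop equation. For a Lipschitz feedback that equation has a unique solution in $L^2_\bF$, by contraction in an exponentially weighted norm. We prove lower bounds for $\cG$ and upper bounds for the larger quantity $\cG_\Lip$.
\end{rem}

Our basic example is the constant-coefficient problem with $\ell=1$:
\begin{equation}\label{eq_model}
\begin{split}
&X(t)=x(t)+\int^t_0k_\beta(t-s)\{\mathsf aX(s)+\mathsf bu(s)\}\,\diff s+\int^t_0k_{H+1/2}(t-s)\{\mathsf cX(s)+\mathsf du(s)+\mathsf s\}\,\diff W(s),\\
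&J(x;u)=\|X\|^2+\|u\|^2.
\end{split}
\end{equation}
The usual case of a single fractional kernel is $\beta=H+1/2$, which satisfies $H\leq\beta$.


\section{Preliminaries}\label{section_preliminaries}

Assumption \ref{assum_kernel} implies the standing assumption of \cite{HaWa2}. By \cite[Theorem 2.4]{HaWa2}, the state pair satisfies
\begin{equation}\label{eq_apriori}
\|X\|+\|\Theta\|_{\mathrm c}\leq K(\|x\|_{L^2}+\|\sigma\|_{L^2(\triangle)}+\|u\|),\quad\|\Theta\|^2_{\mathrm c}:=\bE\Bigl[\int^T_0\sup_{t\leq s}|\Theta(s,t)|^2\,\diff s\Bigr].
\end{equation}
The same constant works for equations started at a later time. Note that $\|\Gamma\cdot\Theta\|\leq\|\Gamma\|_{L^2(\triangle)}\|\Theta\|_{\mathrm c}$.

Under Assumption \ref{assum_convex}, the Riccati--Volterra equation has a strongly regular solution $P$ \cite[Theorem 6.5]{HaWa2}. It defines uniformly bounded self-adjoint operators $\cP^t$ on $L^2(t,T)$. The number $\langle\cP^tx,x\rangle$ is the value of the problem with $\sigma=0$ started at time $t$ with free term $x$ \cite[Lemma 3.5 and Corollary 5.5]{HaWa2}. For row-valued kernels $M$ and $M'$, the products of \cite{HaWa2} are
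\begin{equation*}
(M^\top\ltimes P)(s,t):=(\cP^tM(\cdot,t))(s)^\top,\quad M^\top\ltimes P\rtimes M':=(M^\top\ltimes P)\cdot M'.
\end{equation*}

\begin{theo}[Hamaguchi and Wang]\label{theo_HW}
Let Assumptions \ref{assum_kernel} and \ref{assum_convex} hold. Then $\cR:=R+D^\top\ltimes P\rtimes D$ is bounded and uniformly positive definite. Put
\begin{equation*}
\hat\Xi:=-\cR^{-1}(S+D^\top\ltimes P\rtimes C)\in L^\infty(0,T),\quad\hat\Gamma(s,t):=-\cR(t)^{-1}(B^\top\ltimes P)(s,t)\in L^2(\triangle).
\end{equation*}
There is a deterministic $\hat v\in\cU$ such that every $u\in\cU$, with state pair $(X,\Theta)$, satisfies
\begin{equation}\label{eq_square}
J(x;u)-V(x)=\|\cR^{1/2}(u-\hat\Xi X-\hat\Gamma\cdot\Theta-\hat v)\|^2.
\end{equation}
\end{theo}

This is \cite[Corollary 5.4]{HaWa2}, combined with the identities in the proofs of \cite[Lemma 2.7 and Theorem 5.3]{HaWa2}. There $\hat v$ is expressed through a backward equation. For deterministic data the solution of that equation is deterministic, with zero martingale part, and so $\hat v$ is deterministic.


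\section{Total variation estimates for Volterra processes}\label{section_TV}

No cost functional appears in this section, and $d$ is arbitrary until Section \ref{subsection_forward}.

\begin{defi}
An $\bR^d$-valued process $X$ is a \emph{Volterra process of order $H$} if
\begin{equation*}
X(t)=x(t)+\int^t_0(t-s)^{H-1}f(t,s)\,\diff s+\int^t_0(t-s)^{H-1/2}g(t,s)\,\diff W(s),
\end{equation*}
where $x\in L^2$ is deterministic, $f(t,s)$ and $g(t,s)$ are jointly measurable and progressive in $s$, and
\begin{equation*}
|f(t,s)-f(s)|+|g(t,s)-g(s)|\leq(t-s)^\gamma\xi(s)
\end{equation*}
for some $\gamma>0$ and some $f(\cdot),g(\cdot),\xi\in L^2_\bF$. We let $\Theta(t,s)$ be the expression for $X(t)$ with both integrals stopped at $s$, and we set
\begin{equation*}
a(t):=g(t)g(t)^\top,\quad N_t:=\{\det a(t)>0\},\quad N:=\{(t,\omega)\,|\,\omega\in N_t\}.
\end{equation*}
We say that $X_n\to X$ \emph{as Volterra processes} if they have the same $H$ and $\gamma$, and $(X_n,f_n(\cdot),g_n(\cdot),\xi_n)\to(X,f(\cdot),g(\cdot),\xi)$ in $L^2_\bF$.
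\end{defi}

\begin{rem}\label{rem_state}
Let Assumption \ref{assum_kernel} hold with $H\leq\beta$. Then every solution of \eqref{eq_state} is a Volterra process of order $H$, with $\xi=K(1+|X|+|u|)$ and
\begin{align*}
&f(s)=\1_{\{H=\beta\}}\{A^\circ(s,s)X(s)+B^\circ(s,s)u(s)\},\\
&g(s)=C^\circ(s,s)X(s)+D^\circ(s,s)u(s)+\sigma^\circ(s,s).
\end{align*}
By \eqref{eq_apriori}, convergence of controls in $\cU$ implies convergence of the states as Volterra processes. This is the only use of the condition $H\leq\beta$.
\end{rem}

\subsection{Gaussian approximation of conditional laws}

Whenever $t$ is fixed, we abbreviate $r:=t-s$. We also write $\mathsf v(r):=r^{2H}/(2H)$.

\begin{lemm}\label{lemm_entropy}
Fix $0<s_0<t$. Let $M$ and $\mathsf V$ be continuous adapted processes on $[s_0,t)$, with values in $\bR^d$ and in the symmetric matrices, such that
\begin{equation*}
\diff M_s=r^{H-1}\theta_s\,\diff s+r^{H-1/2}\mathsf g_s\,\diff W(s),\quad\diff\mathsf V_s=r^{2H-1}(-\mathsf g_s\mathsf g_s^\top+\eta_s+\varrho_s)\,\diff s.
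\end{equation*}
Here the coefficients are progressive, and $\eta$ and $\varrho$ are symmetric. Assume that $(M_s,\mathsf V_s)\to(Y,0)$ a.s.\ as $s\uparrow t$. For $\delta,\ep\in(0,1)$, let
\begin{equation*}
E:=\Bigl\{\mathsf V_s>2\delta\mathsf v(r)I\text{ for all }s\in[s_0,t),\ \int^t_{s_0}(|\theta_s|^2+|\eta_s|^2+|\varrho_s|)\frac{\diff s}r<\ep\Bigr\}.
\end{equation*}
Then, with $K$ depending only on $d$ and $H$, we have on $\{\mathsf V_{s_0}>0\}$
\begin{equation*}
\|\Law(Y|\cF_{s_0})-\cN(M_{s_0},\mathsf V_{s_0})\|_\TV\leq K\delta^{-2}\sqrt\ep+2\bP(E^c|\cF_{s_0}).
\end{equation*}
\end{lemm}

\begin{proof}
We work on the event $\{\mathsf V_{s_0}>2\delta\mathsf v(t-s_0)I\}$, outside which the right-hand side exceeds $2$. Let $F\in C^\infty_c(\bR^d)$ satisfy $|F|\leq1$, and put $\mu:=\sqrt\ep$. Let $\bE_\zeta$ denote the expectation over an auxiliary standard Gaussian vector $\zeta$. The function
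\begin{equation*}
w(s,y):=\mu^{-1}\log\bE_\zeta\bigl[\exp\bigl(\mu F(y+\sqrt{\delta\mathsf v(r)}\,\zeta)\bigr)\bigr]
\end{equation*}
satisfies $|w|\leq1$ and
\begin{equation*}
\partial_sw+\frac\delta2r^{2H-1}(\Delta w+\mu|\nabla w|^2)=0.
\end{equation*}
Put $U_s:=\mathsf V_s-\delta\mathsf v(r)I$. Let $\tau$ be the first time at which $U_s>\delta\mathsf v(r)I$ fails or the integral in the definition of $E$ reaches $\ep$, with $\tau:=t$ if there is no such time. Up to $\tau$, consider
\begin{equation*}
\Phi_s:=\bE_\zeta[w(s,M_s+U_s^{1/2}\zeta)].
\end{equation*}
The derivative of a Gaussian average with respect to the covariance is half the averaged Hessian. Hence the terms containing $\mathsf g\mathsf g^\top$ cancel in It\^o's formula, as do those containing $\Delta w$. The drift of $\Phi$ is
\begin{equation*}
\frac1r\bE_\zeta\Bigl[-\frac{\delta\mu}2|r^H\nabla w|^2+\langle\theta,r^H\nabla w\rangle+\frac12r^{2H}\tr\bigl((\eta+\varrho)\nabla^2w\bigr)\Bigr].
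\end{equation*}
Gaussian integration by parts gives
\begin{equation*}
\bE_\zeta[\tr(\eta\nabla^2w)]=\bE_\zeta[\langle\eta U^{-1/2}\zeta,\nabla w\rangle],\quad\bE_\zeta[\nabla^2w]=\bE_\zeta[w\,U^{-1/2}(\zeta\zeta^\top-I)U^{-1/2}].
\end{equation*}
We apply the first identity to $\eta$ and the second to $\varrho$, and complete the square in $r^H\nabla w$. Since $r^{2H}U^{-1}\leq2H\delta^{-1}I$, the drift is at most
\begin{equation*}
\frac1r\Bigl\{\frac1{2\delta\mu}\bE_\zeta\Bigl[\Bigl|\theta+\frac12r^H\eta U^{-1/2}\zeta\Bigr|^2\Bigr]+\frac K\delta|\varrho|\Bigr\}\leq\frac K{\mu\delta^2}\,\frac{|\theta|^2+|\eta|^2+|\varrho|}r.
\end{equation*}
The process $\Phi$ is bounded by $1$. On $E$ we have $\tau=t$ and $\Phi_s\to F(Y)$. Optional stopping therefore yields
\begin{equation*}
\bE[F(Y)|\cF_{s_0}]\leq\Phi_{s_0}+K\mu^{-1}\delta^{-2}\ep+2\bP(E^c|\cF_{s_0}).
\end{equation*}
By Jensen's inequality and the bound $e^z\leq1+z+z^2$ for $|z|\leq1$,
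\begin{equation*}
\Phi_{s_0}\leq\mu^{-1}\log\int e^{\mu F}\,\diff\cN(M_{s_0},\mathsf V_{s_0})\leq\int F\,\diff\cN(M_{s_0},\mathsf V_{s_0})+\mu.
\end{equation*}
It remains to take the supremum over a countable family of such $F$ which is dense in the unit ball of $C_0(\bR^d)$.
\end{proof}

\begin{prop}\label{prop_Gaussian}
Let $X_n\to X$ as Volterra processes of order $H$. Along a subsequence, for a.e.\ $t\in(0,T)$,
\begin{equation}\label{eq_local_Gaussian}
\lim_{h\downarrow0}\limsup_{n\to\infty}\bE\bigl[\1_{N_t}\|\Law(X_n(t)|\cF_{t-h})-\cN(m_{n,h},\mathsf v(h)a(t))\|_\TV\bigr]=0,
\end{equation}
where $m_{n,h}:=\Theta_n(t,t-h)+h^Hf(t)/H$.
\end{prop}

\begin{proof}
Extend all processes by zero outside $(0,T)$. We use the kernels $\varphi^\alpha,\psi^\alpha$ and the operators $\cT^\alpha$ of Lemma \ref{lemm_average}, with $\alpha=H$ and $\alpha=2H$. For fixed $t$ and $n$, define
\begin{equation*}
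M_s:=\Theta_n(t,s)+H^{-1}r^H(\varphi^H_r*f_n)(t),\quad\mathsf V_s:=\mathsf v(r)(\varphi^{2H}_r*a_n)(t).
\end{equation*}
The convolutions involve only times in $[t-2r,s]$, so these processes are adapted. By \eqref{eq_average}, they satisfy the equations of Lemma \ref{lemm_entropy} with $\mathsf g_s=g_n(t,s)$ and
\begin{equation*}
\theta_s=f_n(t,s)-f_n(s)+(\psi^H_r*f_n)(t),\quad\eta_s=(\psi^{2H}_r*a_n)(t),\quad\varrho_s=\mathsf g_s\mathsf g_s^\top-a_n(s).
\end{equation*}

We have $f_n\to f$ and $a_n\to a$ in $L^1(\diff t\otimes\bP)$. Apply the weak type estimate \eqref{eq_weak} for each $\omega$ and take expectations. Along a subsequence, this gives
\begin{equation*}
\cT^H(f_n-f)+\cT^{2H}(a_n-a)\to0\quad\diff t\otimes\bP\text{-a.e.}
\end{equation*}
Along a further subsequence, $\xi_n^2+|g_n|^2\leq\bar\xi$ for some $\bar\xi\in L^1(\diff t\otimes\bP)$. Then
\begin{equation*}
|f_n(t,s)-f_n(s)|^2+|\varrho_s|\leq Kr^\gamma\bar\xi(s).
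\end{equation*}
For a.e.\ $(t,\omega)$, the quantities $\int^t_0r^{\gamma-1}\bar\xi(s)\,\diff s$, $\cT^Hf(t)$, $\cT^{2H}a(t)$, $\cT^Hf_n(t)$ and $\cT^{2H}a_n(t)$ are finite. Moreover, $(\varphi^H_r*f)(t)\to f(t)$ and $(\varphi^{2H}_r*a)(t)\to a(t)$ as $r\downarrow0$. Consequently, for a.e.\ $t$, we have $(M_s,\mathsf V_s)\to(X_n(t),0)$ a.s., and
\begin{equation}\label{eq_errors}
\begin{split}
\lim_{h\downarrow0}\limsup_{n\to\infty}\Bigl\{&\int^t_{t-h}(|\theta_s|^2+|\eta_s|^2+|\varrho_s|)\frac{\diff s}r\\
&+\sup_{r\leq h}\bigl(|(\varphi^H_r*f_n)(t)-f(t)|+|(\varphi^{2H}_r*a_n)(t)-a(t)|\bigr)\Bigr\}=0\quad\text{a.s.}
\end{split}
\end{equation}

Fix such a $t$ and $\delta,\ep\in(0,1)$. Let $N^\delta:=\{a(t)>3\delta I\}$, and let $E_{n,h}$ be the event of Lemma \ref{lemm_entropy} with $s_0=t-h$. By \eqref{eq_errors}, $\bP(N^\delta\setminus E_{n,h})$ vanishes in the iterated limit. So does
\begin{equation*}
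\bE[\1_{N^\delta}\bP(E_{n,h}^c|\cF_{t-h})]\leq\bP(N^\delta\setminus E_{n,h})+\bE[|\bP(N^\delta|\cF_{t-h})-\1_{N^\delta}|].
\end{equation*}
Also by \eqref{eq_errors}, on $N^\delta$ the total variation distance between $\cN(M_{t-h},\mathsf V_{t-h})$ and $\cN(m_{n,h},\mathsf v(h)a(t))$ vanishes in the iterated limit. Lemma \ref{lemm_entropy} now bounds the upper limit in \eqref{eq_local_Gaussian} by $K\delta^{-2}\sqrt\ep+2\bP(N_t\setminus N^\delta)$. Let $\ep\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

The next theorem says that, on the nondegenerate set, a small perturbation of a Volterra process cannot store additional information in its current value.

\begin{theo}\label{theo_no_storage}
Let $X_n\to X$ as Volterra processes of order $H$, and let $Y\in\cU$. For all Borel functions $\phi_n$,
\begin{equation*}
\liminf_{n\to\infty}\|Y-\phi_n(\cdot,X_n)\|\geq\min_{\phi\text{ Borel}}\|\1_N(Y-\phi(\cdot,X))\|.
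\end{equation*}
\end{theo}

\begin{proof}
Pass to a subsequence which realizes the lower limit. Pass to a further one such that, for a.e.\ $t$, \eqref{eq_local_Gaussian} holds and $X_n(t)\to X(t)$ a.s. Fix such a $t$ and an event $E\in\cF_t$ contained in $N_t$. Consider the measures
\begin{equation*}
\mu_n:=\bP(E\cap\{X_n(t)\in\cdot\}),\quad\nu_{n,h}:=\bE[\1_E\,\cN(m_{n,h},\mathsf v(h)a(t))].
\end{equation*}
Approximating $\1_E$ by $\bP(E|\cF_{t-h})$ and using \eqref{eq_local_Gaussian}, we get $\lim_h\limsup_n\|\mu_n-\nu_{n,h}\|_\TV=0$. Let $\pi_\ep:=\cN(0,\ep I)$. For fixed $h$,
\begin{equation*}
\sup_n\|\nu_{n,h}-\nu_{n,h}*\pi_\ep\|_\TV\leq\bE\bigl[\1_E\|\cN(0,\mathsf v(h)a(t))-\cN(0,\mathsf v(h)a(t)+\ep I)\|_\TV\bigr]\to0
\end{equation*}
as $\ep\downarrow0$. Thus $\lim_\ep\limsup_n\|\mu_n-\mu_n*\pi_\ep\|_\TV=0$. For fixed $\ep$, the sequence $\mu_n*\pi_\ep$ converges in total variation, because $X_n(t)\to X(t)$ a.s. Hence $(\mu_n)$ is Cauchy in total variation. Its limit is its weak limit, $\bP(E\cap\{X(t)\in\cdot\})$.

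For random vectors $Y'$ and $X'$, let $\rho(Y',X'):=\inf_\phi\|\1_{N_t}(Y'-\phi(X'))\|_{L^2(\Omega)}$. Suppose that $Y'$ is $\cF_t$-measurable with finite range. Then $\phi$ may be restricted to take values in the convex hull of that range. The preceding paragraph, applied to the events $N_t\cap\{Y'=y\}$, shows that $\rho(Y',X_n(t))\to\rho(Y',X(t))$. Since $\rho$ is $1$-Lipschitz in $Y'\in L^2(\Omega)$, the same holds for $Y'=Y(t)$. By Fatou's lemma,
\begin{equation*}
\liminf_{n\to\infty}\|Y-\phi_n(\cdot,X_n)\|^2\geq\int^T_0\rho(Y(t),X(t))^2\,\diff t.
\end{equation*}
The right-hand side is the square of the stated minimum, which is attained by the conditional expectation of $Y(t)$ given $X(t)$ and $\1_{N_t}$.
\end{proof}

\subsection{Functionals of the forward state}\label{subsection_forward}

We return to the scalar SVIE \eqref{eq_state} and denote its diffusion kernel by
\begin{equation*}
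\Sigma(s,t):=C(s,t)X(t)+D(s,t)u(t)+\sigma(s,t).
\end{equation*}

\begin{lemm}\label{lemm_forward}
Let Assumption \ref{assum_kernel} hold with $H\leq\beta$ and $H\neq1/2$. Let $u\in\cU$ and $\Gamma\in L^2(\triangle;\bR^\ell)$. If $\Gamma\cdot\Theta=\phi(\cdot,X)$ on $N$ for a Borel function $\phi$, then $\Gamma\cdot\Sigma=0$ on $N$.
\end{lemm}

\begin{proof}
We may take $\Gamma$ to be real-valued. Extend the drift and diffusion kernels by zero outside $\triangle$. As functions of their second variable, they are square-integrable with values in $L^2((0,T)\times\Omega)$. Likewise, $f$, $g$ and $\xi$ are square-integrable with values in $L^2(\Omega)$. Fix a $t$ which is an $L^2$-Lebesgue point of these five functions, at which $\Gamma(\cdot,t)\in L^2(t,T)$, and at which both the hypothesis and \eqref{eq_local_Gaussian} for the constant sequence $X_n=X$ hold. Almost every $t$ qualifies.

Put $\Lambda:=(\Gamma\cdot\Sigma)(t)$ and $E:=N_t\cap\{\Lambda\neq0\}$. Let $f_h,g_h,\Lambda_h,p_h$ be the conditional expectations of $f(t),g(t),\Lambda,\1_E$ given $\cF_{t-h}$. Set $Y_h:=\int^T_t\Gamma(s,t)\Theta(s,t-h)\,\diff s$. The stochastic Fubini theorem and the It\^o isometry give
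\begin{equation}\label{eq_Y_expansion}
(\Gamma\cdot\Theta)(t)=Y_h+\Lambda_h(W(t)-W(t-h))+o(h^{1/2})\quad\text{in }L^2(\Omega),
\end{equation}
where the drift contributes $O(h)$.

Fix $\kappa\in(0,1)$, and define
\begin{equation*}
I_h:=\int^t_{t-h}r^{H-1/2}\,\diff W(s),\quad X^h:=\Theta(t,t-h)+h^Hf_h/H+g_hI_h.
\end{equation*}
Given $\cF_{t-\kappa h}$, the variable $X^h$ is Gaussian with variance $\mathsf v(\kappa h)g_h^2$. By the Lebesgue point property, its conditional mean differs from $\Theta(t,t-\kappa h)+(\kappa h)^Hf(t)/H$ by $o(h^H)$ in $L^2(\Omega)$. Therefore \eqref{eq_local_Gaussian}, used at the scale $\kappa h$, implies
\begin{equation}\label{eq_two_scale}
\lim_{h\downarrow0}\bE\bigl[p_h\|\Law(X(t)|\cF_{t-\kappa h})-\Law(X^h|\cF_{t-\kappa h})\|_\TV\bigr]=0.
\end{equation}

For $\ep>0$, consider the $\cF_{t-\kappa h}$-measurable random function
\begin{equation*}
F_h(y):=\1\bigl\{|\phi(t,y)-Y_h-\Lambda_h(W(t-\kappa h)-W(t-h))|\leq\ep h^{1/2}\bigr\}.
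\end{equation*}
The hypothesis, \eqref{eq_Y_expansion} and Chebyshev's inequality yield
\begin{equation*}
\liminf_{h\downarrow0}\bE[p_hF_h(X(t))]\geq\bP(E)-\kappa\ep^{-2}\bE[\Lambda^2].
\end{equation*}
Given $\cF_{t-h}$ and $I_h$, the variable $X^h$ is determined, while $W(t-\kappa h)-W(t-h)$ is Gaussian with variance $hc_\kappa^2$, where
\begin{equation*}
c_\kappa^2:=1-\kappa-\frac{2H(1-\kappa^{H+1/2})^2}{(H+1/2)^2}\longrightarrow\frac{(H-1/2)^2}{(H+1/2)^2}>0\quad\text{as }\kappa\downarrow0.
\end{equation*}
Hence $\bE[p_hF_h(X^h)]\leq\bE[p_h\min\{1,\ep/(c_\kappa|\Lambda_h|)\}]$. Combining these bounds with \eqref{eq_two_scale}, we obtain
\begin{equation*}
\bP(E)\leq\kappa\ep^{-2}\bE[\Lambda^2]+\bE\bigl[\1_E\min\{1,\ep/(c_\kappa|\Lambda|)\}\bigr].
\end{equation*}
Letting $\kappa\downarrow0$ and then $\ep\downarrow0$ gives $\bP(E)=0$.
\end{proof}


\section{Lower bounds for the Markovian gap}\label{section_lower}

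Objects attached to the optimal control carry a hat. In particular, $\hat N$ is the set where
\begin{equation*}
C^\circ(t,t)\hat X(t)+D^\circ(t,t)\hat u(t)+\sigma^\circ(t,t)\neq0.
\end{equation*}
Our first main result is a necessary condition for the gap to vanish.

\begin{theo}\label{theo_necessary}
Let Assumptions \ref{assum_kernel} and \ref{assum_convex} hold with $H\leq\beta$, and suppose that $\cG(x)=0$. Then $\hat u$ agrees on $\hat N$ with a Borel function of $(t,\hat X(t))$. If moreover $H\neq1/2$, then
\begin{equation*}
B^\top\ltimes P\rtimes\hat\Sigma=0\quad\text{on }\hat N.
\end{equation*}
\end{theo}

\begin{proof}
Choose Markovian controls $u_n=\phi_n(\cdot,X_n)$ with $J(x;u_n)\to V(x)$. By \eqref{eq_coercive}, $u_n\to\hat u$ in $\cU$. By Remark \ref{rem_state}, $X_n\to\hat X$ as Volterra processes. Theorem \ref{theo_no_storage} with $Y=\hat u$ gives the first assertion.

Since $\hat v$ is deterministic, $\hat\Gamma\cdot\hat\Theta=\hat u-\hat\Xi\hat X-\hat v$ also agrees on $\hat N$ with a function of $(t,\hat X(t))$. If $H\neq1/2$, Lemma \ref{lemm_forward} shows that $\hat\Gamma\cdot\hat\Sigma=-\cR^{-1}(B^\top\ltimes P\rtimes\hat\Sigma)$ vanishes on $\hat N$.
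\end{proof}

For constant coefficients, this gives the converse of \cite[Remark 5.7]{HaWa2}.

\begin{cor}\label{cor_converse}
Consider \eqref{eq_model} with $\beta>1/2$, $0<H\leq\beta$, $H\neq1/2$ and $(\mathsf c,\mathsf d,\mathsf s)\neq0$. If $\mathsf b=0$, then $\cG_\Lip(x)=0$ for every $x$. If $\mathsf b\neq0$, then $\cG(x)>0$ for every $x\in L^2(0,T)$ with at most one exception. When $\mathsf s=0$, the exception is $x=0$.
\end{cor}

\begin{proof}
For $\mathsf b=0$ we have $\hat\Gamma=0$. Let $\mathsf b\neq0$. With the function $p$ of Lemma \ref{lemm_model},
\begin{equation*}
(B^\top\ltimes P\rtimes\hat\Sigma)(t)=\mathsf b\,p(t)(\mathsf c\hat X(t)+\mathsf d\hat u(t)+\mathsf s).
\end{equation*}
By Lemma \ref{lemm_model}(i), this is nonzero a.e.\ on $\hat N$. Thus $\cG(x)=0$ forces $\hat N$ to be a null set, and Lemma \ref{lemm_model}(ii) applies.
\end{proof}

Our second main result measures how quickly the gap opens when the control begins to enter the drift. A subscript $\ep$ refers to the problem in which $B$ is replaced by $\ep B$.

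\begin{theo}\label{theo_second_order}
Let Assumption \ref{assum_kernel} hold with $H\leq\beta$, and let Assumption \ref{assum_convex} hold for $\ep=0$. Let $P,\cR,\hat X,\hat\Theta,\hat\Sigma,\hat N$ belong to the problem with $\ep=0$. Define
\begin{equation*}
Y:=\cR^{-1/2}\bigl((B^\top\ltimes P)\cdot\hat\Theta\bigr),\quad Y^\perp(t):=Y(t)-\bE[Y(t)|\hat X(t)].
\end{equation*}
Then
\begin{equation}\label{eq_second_order}
\|\1_{\hat N}Y^\perp\|^2\leq\liminf_{\ep\to0}\frac{\cG_\ep(x)}{\ep^2}\leq\limsup_{\ep\to0}\frac{\cG_{\Lip,\ep}(x)}{\ep^2}\leq\|Y^\perp\|^2.
\end{equation}
In particular, $\cG_\ep(x)=\ep^2\|Y^\perp\|^2+o(\ep^2)$ if $\hat N$ has full measure. The left-hand side of \eqref{eq_second_order} is positive if $H\neq1/2$ and $B^\top\ltimes P\rtimes\hat\Sigma\neq0$ on a subset of $\hat N$ of positive measure.
\end{theo}

\begin{proof}
\underline{Dependence on $\ep$}: For fixed $x$ and $u$, the state pair is affine in $\ep$. Take $|\ep|\leq1$, and consider the problems with $\sigma=0$ started at time $t$. By \eqref{eq_apriori}, their costs for the parameters $\ep$ and $0$ differ by at most $K|\ep|(\|x\|^2_{L^2}+\|u\|^2)$, uniformly in $t$. Uniform convexity on $(0,T)$ passes to $(t,T)$ by extending controls by zero. Hence, for small $\ep$, all these problems are uniformly convex with constant $\lambda/2$, and their minimizers satisfy $\|u\|\leq K\|x\|_{L^2}$. Comparing the values gives $\sup_t\|\cP^t_\ep-\cP^t\|_{\mathrm{op}}\leq K|\ep|$. It follows that $\cR_\ep\to\cR$ in $L^\infty$ and $B^\top\ltimes P_\ep\to B^\top\ltimes P$ in $L^2(\triangle)$.

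Similarly, $|J_\ep(x;u)-J_0(x;u)|\leq K|\ep|(1+\|u\|^2)$ for our fixed $x$ and $\sigma$. Let $u_\ep$ be controls with state pairs $(X_\ep,\Theta_\ep)$, and put
\begin{equation*}
Y_\ep:=\cR_\ep^{-1/2}\bigl((B^\top\ltimes P_\ep)\cdot\Theta_\ep\bigr).
\end{equation*}
Suppose that $J_\ep(x;u_\ep)-V_\ep(x)\to0$. Then $(u_\ep)$ is bounded by uniform convexity, hence minimizing for $J_0$, and so $u_\ep\to\hat u$. In this case
\begin{equation}\label{eq_stability}
X_\ep\to\hat X\text{ as Volterra processes},\quad Y_\ep\to Y\text{ in }\cU.
\end{equation}

For $\ep\neq0$, every Borel feedback can be written as
\begin{equation*}
\phi(t,y)=\hat\Xi_\ep(t)y+\hat v_\ep(t)-\ep\cR_\ep(t)^{-1/2}\psi(t,y).
\end{equation*}
By \eqref{eq_square}, a control $u_\ep$ generated by $\phi$ satisfies
\begin{equation}\label{eq_regret}
J_\ep(x;u_\ep)-V_\ep(x)=\ep^2\|Y_\ep-\psi(\cdot,X_\ep)\|^2.
\end{equation}

\underline{The upper bound}: Fix a bounded Lipschitz function $\psi$. The right-hand side of \eqref{eq_regret} is at most $K\ep^2(1+\|u_\ep\|^2)$. The left-hand side is at least $\frac\lambda2\|u_\ep-\hat u_\ep\|^2$, and $(\hat u_\ep)$ is bounded. Thus $(u_\ep)$ is bounded, both sides tend to zero, and \eqref{eq_stability} holds. Therefore
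\begin{equation*}
\limsup_{\ep\to0}\ep^{-2}\cG_{\Lip,\ep}(x)\leq\|Y-\psi(\cdot,\hat X)\|^2.
\end{equation*}
Bounded Lipschitz functions are dense in $L^2$ of the measure $\diff t\,\bP(\hat X(t)\in\diff y)$. The infimum over $\psi$ is thus $\|Y^\perp\|^2$.

\underline{The lower bound}: Take any sequence $\ep\to0$, and Markovian controls $u_\ep$ whose excess cost is at most $\cG_\ep(x)+|\ep|^3$. By the upper bound, \eqref{eq_stability} holds. Then \eqref{eq_regret} and Theorem \ref{theo_no_storage} give
\begin{equation*}
\liminf_{\ep\to0}\ep^{-2}\cG_\ep(x)\geq\min_\psi\|\1_{\hat N}(Y-\psi(\cdot,\hat X))\|^2.
\end{equation*}
For $\ep=0$ we have $\hat u=\hat\Xi\hat X+\hat v$, so $\hat N_t$ is determined by $\hat X(t)$. The minimum therefore equals $\|\1_{\hat N}Y^\perp\|^2$. If it vanishes and $H\neq1/2$, Lemma \ref{lemm_forward} gives $B^\top\ltimes P\rtimes\hat\Sigma=0$ on $\hat N$.
\end{proof}

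Together with Lemma \ref{lemm_model} at $\mathsf b=0$, this gives the exact order for constant coefficients.

\begin{cor}
Consider \eqref{eq_model} with $\beta>1/2$, $0<H\leq\beta$, $H\neq1/2$ and $(\mathsf c,\mathsf s)\neq0$. For every $x\in L^2(0,T)$ with at most one exception, there is $K>0$ such that, for all sufficiently small $|\mathsf b|$,
\begin{equation*}
K^{-1}\mathsf b^2\leq\cG(x)\leq\cG_\Lip(x)\leq K\mathsf b^2.
\end{equation*}
\end{cor}


\section{Sharpness of the threshold}\label{section_threshold}

We now let $\ell=d\geq1$ and consider $d$ independent copies of the simplest case of \eqref{eq_model}:
\begin{equation}\label{eq_additive}
X(t)=\int^t_0k_\beta(t-s)u(s)\,\diff s+\int^t_0k_{H+1/2}(t-s)\,\diff W(s),\quad J(u)=\|X\|^2+\|u\|^2.
\end{equation}
The sets $\cM,\cM_\Lip$ and the gaps $\cG,\cG_\Lip$ are defined as before, with feedbacks depending on the whole vector $X(t)$. Inequality \eqref{eq_coercive} holds with $\lambda=1$. Our third main result is the following.

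\begin{theo}\label{theo_threshold}
Consider \eqref{eq_additive} with $\beta>1/2$ and $H>0$.
\begin{itemize}
\item[(i)]
If $H\leq\beta$, then $\cM$ is a closed proper subset of $\cU$, and $\cG>0$ unless $(\beta,H)=(1,1/2)$.
\item[(ii)]
Let $\beta<2$. Then $\cM_\Lip$ is dense in $\cU$ if and only if $H>\beta$ and at least one of the conditions $d\geq2$ and $\beta>1$ holds. In that case $\cG_\Lip=0$, no Markovian control is optimal, and the infimum of $J$ over affine Markovian feedbacks exceeds the value.
\end{itemize}
\end{theo}

\begin{proof}
\underline{Proof of (i)}: The states are Volterra processes of order $H$, and $N$ has full measure. If Markovian controls converge to $u$, then Theorem \ref{theo_no_storage} with $Y=u$ shows that $u\in\cM$. For $(\beta,H)\neq(1,1/2)$, Lemma \ref{lemm_Gaussian} gives $\hat u\notin\cM$, and then $\cG>0$ by \eqref{eq_coercive}. For $(\beta,H)=(1,1/2)$, the control $u=W$ is not Markovian, because $(X(t),W(t))$ is then a nondegenerate Gaussian vector.

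\underline{Preparations for (ii)}: By (i), we may assume that $H>\beta$. The Gaussian process
\begin{equation*}
Z(t):=\int^t_0k_{H-\beta+1/2}(t-s)\,\diff W(s)
\end{equation*}
has a continuous version, with $Z(0)=0$ and $\bE[\sup_t|Z(t)|^2]<\infty$. The state equation becomes
\begin{equation*}
X=k_\beta*(u+Z),
\end{equation*}
and for Lipschitz feedbacks it is solved path by path. We have $k_1*Z=k_{H-\beta+1/2}*W$, and fractional integration is injective on $C([0,t])$. Hence $Z$ generates $\bF$.

Let $\mathsf r_n$ be the function with Laplace transform $n/(z^\beta+n)$. In terms of the Mittag-Leffler function,
\begin{equation*}
\mathsf r_n(t)=n^{1/\beta}\mathsf r_1(n^{1/\beta}t),\quad\mathsf r_1(t)=t^{\beta-1}E_{\beta,\beta}(-t^\beta).
\end{equation*}
For $\beta<2$ we have $\mathsf r_1(t)=O(t^{-1-\beta})$ at infinity \cite[Theorem 1.4]{Po99}. Thus $\mathsf r_1$ is integrable with integral $1$, and it is bounded if $\beta\geq1$. It is nonnegative if $\beta\leq1$ \cite{Po48}.

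\underline{No density for $d=1$ and $\beta\leq1$}: Let $\phi$ have Lipschitz constant $n$. Replacing $W(t)$ by $W(t)+t$ increases $Z$ by $z:=k_{H-\beta+3/2}\geq0$. The resulting change $\Delta$ of the state satisfies $\Delta=k_\beta*(c\Delta+z)$ for a function $c$ with $|c|\leq n$. Equivalently,
\begin{equation*}
\Delta=n^{-1}\mathsf r_n*((c+n)\Delta+z),
\end{equation*}
and the Neumann series gives $\Delta\geq0$. By the Cameron--Martin theorem, this monotonicity under the shift persists for limits in $\cU$. It fails for $u=-2Z$, whose state is $-k_\beta*Z$.

\underline{Density for $d\geq2$ or $\beta>1$}: We construct a finite tree of tracks. A high gain keeps the state near one track, and the track records the past. The small deviation from the track measures $Z$ and selects the next branch. In this part of the proof, $|\cdot|$ is the maximum norm.

It suffices to approximate by $u+Z$, with $u\in\cM_\Lip$, every process of the form
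\begin{equation*}
y(t)=y_j(Z(t_1),\dots,Z(t_j)),\quad t\in(t_j,t_{j+1}],\ 0\leq j\leq m,
\end{equation*}
where $0=t_0<\dots<t_{m+1}=T$ and the $y_j$ are bounded and Lipschitz. Indeed, these processes are dense in $\cU$, since $Z$ generates $\bF$.

Fix $L\geq\max\{1,\sup|y|\}$, a number $\delta\in(0,1)$ smaller than every $t_{j+1}-t_j$, and $\rho\in(0,\delta/4)$. Put $\cZ:=\delta\mathbb Z^d\cap[-L-1,L+1]^d$. Let $\Omega_0$ be the event that $\sup_t|Z(t)|\leq L$ and that there is a word $\bz=(z_1,\dots,z_m)\in\cZ^m$ with
\begin{equation}\label{eq_word}
|Z(t_j)-z_j|\leq\delta/2-2\rho,\quad1\leq j\leq m.
\end{equation}
As $\rho\downarrow0$, $\Omega_0$ increases to $\{\sup_t|Z(t)|\leq L\}$ up to a null set.

\emph{Step 1: the tracks.} For each $\bz\in\cZ^m$, define $x_\bz:=k_\beta*y_\bz$, where $y_\bz:=y_0$ on $(0,t_1]$ and, for $j\geq1$,
\begin{equation*}
y_\bz:=z_j\text{ on }(t_j,t_j+\delta],\quad y_\bz:=q(z_1,\dots,z_j)\text{ on }(t_j+\delta,t_{j+1}].
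\end{equation*}
Each parameter $q(z_1,\dots,z_j)$ will be chosen within distance $\delta$ of $y_j(z_1,\dots,z_j)$. Suppose that $\bz$ and $\bz'$ first differ in position $j$. Their tracks agree up to $t_j$, and
\begin{equation}\label{eq_branch}
x_\bz(t)-x_{\bz'}(t)=k_{\beta+1}(t-t_j)(z_j-z_j'),\quad t\in[t_j,t_j+\delta].
\end{equation}
For $t>t_j+\delta$, the difference has the form $w(t)(q(z_1,\dots,z_j)-\pi(t))$, with $w:=k_\beta*\1_{(t_j+\delta,t_{j+1}]}>0$. The function $\pi$ does not depend on $q(z_1,\dots,z_j)$, and it is smooth outside a finite set.

If $d\geq2$, the range of $\pi$ is a null set. If $d=1$, almost every number is a regular value of $\pi$ by Sard's theorem, and is not attained on that finite set or at $T$. By Fubini's theorem, we can therefore choose all parameters so that, for every such pair of words, $x_\bz-x_{\bz'}$ has no zero in $[t_j+\delta,T]$ if $d\geq2$, and has finitely many zeros there, all simple and at points of smoothness, if $d=1$.

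For large $n$, let $\tau_n:=n^{-1/(2\beta)}<\delta$. Let $\cC_n$ be the set of $t$ such that, for some pair of words first differing in a position $j$,
\begin{equation*}
t>t_j+\tau_n\quad\text{and}\quad n|x_\bz(t)-x_{\bz'}(t)|\leq2L+3.
\end{equation*}
We have $nk_{\beta+1}(\tau_n)\to\infty$. By \eqref{eq_branch} and the choice of the parameters, $\cC_n$ is eventually empty if $d\geq2$, and it has measure $O(1/n)$ if $d=1$.

\emph{Step 2: the feedback.} Choose cutoff functions $\chi_\bz(t,e)\in[0,1]$, Lipschitz in $e$ uniformly in $t$, as follows.
\begin{itemize}
\item
For $t\in(t_j,t_j+\tau_n]$ with $j\geq1$, the cutoff equals $1$ if $|e-z_j|\leq\delta/2-\rho$ and $0$ if $|e-z_j|\geq\delta/2$.
\item
For all other $t$, it equals $1$ if $|e|\leq L+1$ and $0$ if $|e|\geq L+2$.
\end{itemize}
For $\xi\in\bR^d$, write $e_\bz:=n(\xi-x_\bz(t))$ and define
\begin{equation*}
\phi_n(t,\xi):=\frac{\sum_\bz\chi_\bz(t,e_\bz)(y_\bz(t)-e_\bz)}{\max\{1,\sum_\bz\chi_\bz(t,e_\bz)\}}.
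\end{equation*}
This feedback is Lipschitz in $\xi$ uniformly in $t$, and $|\phi_n|\leq2L+3$. Let $X_n$ and $u_n\in\cM_\Lip$ be the corresponding state and control.

\emph{Step 3: the state follows the correct track.} Fix $\omega\in\Omega_0$, let $\bz$ be its word, and put $e(t):=n(X_n(t)-x_\bz(t))$. Take $n$ so large that $|Z(t)-Z(t_j)|\leq\rho/2$ on each $[t_j,t_j+\tau_n]$. We claim that
\begin{equation}\label{eq_decoding}
t\notin\cC_n\ \text{ and }\ |e(t)-Z(t)|\leq\rho/2\quad\Longrightarrow\quad u_n(t)=y_\bz(t)-e(t).
\end{equation}
Under these hypotheses, $|e(t)|\leq L+1$, and $\chi_\bz(t,e(t))=1$ by \eqref{eq_word}. Let $\bz'$ first differ from $\bz$ in position $j$. If $t\leq t_j$, then $\bz'$ contributes the same weight and the same summand as $\bz$. If $t\in(t_j,t_j+\tau_n]$, then \eqref{eq_branch} gives
\begin{equation*}
e_{\bz'}-z_j'=(e(t)-z_j)+(1+nk_{\beta+1}(t-t_j))(z_j-z_j').
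\end{equation*}
This vector has norm at least $\delta/2$, so $\bz'$ has weight zero. If $t>t_j+\tau_n$, then $|e_{\bz'}|>L+2$ because $t\notin\cC_n$, and the weight is again zero. This proves \eqref{eq_decoding}.

Put $\nu:=u_n-y_\bz+e$. The state equation reads $e=nk_\beta*(Z+\nu-e)$, that is,
\begin{equation*}
e=\mathsf r_n*(Z+\nu).
\end{equation*}
The function $e-Z$ is continuous and starts at zero. Until its norm first reaches $\rho/2$, \eqref{eq_decoding} gives $|\nu|\leq(4L+5)\1_{\cC_n}$, and hence
\begin{equation*}
|e-Z|\leq|\mathsf r_n*Z-Z|+(4L+5)\,|\mathsf r_n|*\1_{\cC_n}.
\end{equation*}
The first term tends to zero uniformly, because $Z$ is continuous and $Z(0)=0$. The second is eventually zero if $d\geq2$. If $d=1$, it is $O(n^{1/\beta-1})$, which tends to zero because then $\beta>1$. So for large $n$ the level $\rho/2$ is never reached, $e\to Z$ uniformly, and $u_n+Z\to y_\bz$ in $L^2(0,T)$.

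\emph{Step 4: conclusion.} On $\Omega_0$ we have $\int^T_0|y_\bz-y|^2\,\diff t\leq KL^2\delta$, with $K$ independent of $L$, $\delta$ and $\rho$. Since $|u_n|\leq2L+3$ everywhere, dominated convergence yields
\begin{equation*}
\limsup_{n\to\infty}\|u_n+Z-y\|^2\leq KL^2\delta+K\bE\Bigl[\1_{\Omega_0^c}\Bigl(L^2+\sup_t|Z(t)|^2\Bigr)\Bigr].
\end{equation*}
Let $\rho\downarrow0$, then $\delta\downarrow0$, and then $L\to\infty$. This proves density.

\underline{The last assertions}: Density and the continuity of $J$ give $\cG_\Lip=0$. By Lemma \ref{lemm_Gaussian}, $(\hat X(t),\hat u(t))$ is a nondegenerate Gaussian vector for $t$ near $T$, so $\hat u\notin\cM$. For an affine feedback, the covariance matrix of $(X(t),u(t))$ has rank at most $d$. This property persists, for a.e.\ $t$, under limits in $\cU$. Thus $\hat u$ is not a limit of such controls, and \eqref{eq_coercive} finishes the proof.
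\end{proof}

\begin{rem}
Adding a free term $x$ to \eqref{eq_additive} does not change $\cM_\Lip$, since $\phi(t,y)$ can be replaced by $\phi(t,y-x(t))$. Hence, for every $\beta\in(1,2)$ and every $H>\beta$, the scalar problem \eqref{eq_model} with $\mathsf b=\mathsf s=1$ and $\mathsf a=\mathsf c=\mathsf d=0$ has zero gap for all $x$. For these $\beta$, the condition $H\leq\beta$ in Corollary \ref{cor_converse} cannot be relaxed.
\end{rem}

\begin{rem}
We have not determined the gap for $H>\beta\geq2$, nor for $d=1$ with $\beta\leq1$ and $H>\beta$. For $H=1/2\leq\beta$, the first assertion of Theorem \ref{theo_necessary} and the bounds \eqref{eq_second_order} hold, but we have verified positivity of the gap only for \eqref{eq_additive}.
\end{rem}


\appendix

\section{Appendix: Auxiliary lemmas}

For a function $\varphi$ on $\bR$, write $\varphi_r:=r^{-1}\varphi(\cdot/r)$. The first lemma is a one-sided variant of Calder\'on's reproducing formula.

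\begin{lemm}\label{lemm_average}
Let $\alpha>0$. There are a bounded function $\varphi^\alpha$ supported in $[1,2]$ and a function $\psi^\alpha\in C^\infty_c(1,2)$ such that the following holds for every $F\in L^1(\bR)$. For every $t$, in the sense of locally absolutely continuous functions of $r>0$,
\begin{equation}\label{eq_average}
\frac\partial{\partial r}\Bigl\{\frac{r^\alpha}\alpha(\varphi^\alpha_r*F)(t)\Bigr\}=r^{\alpha-1}\{F(t-r)-(\psi^\alpha_r*F)(t)\}.
\end{equation}
We have $\varphi^\alpha_r*F\to F$ a.e.\ as $r\downarrow0$. Finally, the sublinear operator
\begin{equation*}
\cT^\alpha F:=\sup_{r>0}|\varphi^\alpha_r*F|+\Bigl(\int^\infty_0|\psi^\alpha_r*F|^2\frac{\diff r}r\Bigr)^{1/2}
\end{equation*}
satisfies
\begin{equation}\label{eq_weak}
\mathrm{Leb}\{\cT^\alpha F>\ep\}\leq K\ep^{-1}\|F\|_{L^1},\quad\ep>0.
\end{equation}
\end{lemm}

\begin{proof}
Choose a smooth function $\chi$ on $[1,\infty)$ which equals $-1$ near $1$, vanishes in a neighbourhood of $[2,\infty)$, and satisfies $\int^2_1y^{\alpha-1}\chi(y)\,\diff y=1/\alpha$. On $[1,2]$, put $\varphi^\alpha(y):=\alpha y^{\alpha-1}\chi(y)$ and $\psi^\alpha(y):=y^\alpha\chi'(y)$. Then $\int\varphi^\alpha=1$, and integration by parts gives $\int\psi^\alpha=0$. The expression differentiated in \eqref{eq_average} equals
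\begin{equation*}
\int^\infty_rz^{\alpha-1}\chi(z/r)F(t-z)\,\diff z,
\end{equation*}
and differentiating this integral gives \eqref{eq_average}.

The convergence holds at the Lebesgue points of $F$. The supremum in $\cT^\alpha F$ is bounded by a multiple of the Hardy--Littlewood maximal function. The square function is the norm of a convolution whose kernel $z\mapsto(\psi^\alpha_r(z))_{r>0}$ takes values in $L^2(\diff r/r)$. This convolution is bounded on $L^2$ by Plancherel's theorem, since $\int\psi^\alpha=0$. By scaling, the kernel and its derivative have norms at most $K|z|^{-1}$ and $K|z|^{-2}$. The vector-valued Calder\'on--Zygmund theorem \cite[Section 5.6]{Gr14} shows that such an operator is of weak type $(1,1)$.
\end{proof}

\begin{lemm}\label{lemm_model}
Consider \eqref{eq_model} with $\beta>1/2$ and $H>0$.
\begin{itemize}
\item[(i)]
The function $p(t):=\langle\cP^tk_\beta(\cdot-t),k_{H+1/2}(\cdot-t)\rangle$ is nonzero for a.e.\ $t\in(0,T)$.
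\item[(ii)]
If $(\mathsf c,\mathsf b\mathsf d,\mathsf s)\neq0$, there is at most one $x$ for which $\mathsf c\hat X+\mathsf d\hat u+\mathsf s=0$ a.e. When $\mathsf s=0$, it is $x=0$.
\end{itemize}
\end{lemm}

\begin{proof}
On $L^2_\bF$ over any bounded interval starting at zero, define the bounded operators $\cK_1y:=k_\beta*y$ and $(\cK_2y)(t):=\int^t_0k_{H+1/2}(t-s)y(s)\,\diff W(s)$. For $\tau>0$, put
\begin{equation*}
\cA_\tau:=I-\mathsf a\tau^\beta\cK_1-\mathsf c\tau^H\cK_2,\quad\cB_\tau:=\mathsf b\tau^\beta\cK_1+\mathsf d\tau^H\cK_2.
\end{equation*}
The operator $\cA_\tau$ is invertible, because the SVIE is well posed. The pair of least norm satisfying $\cA_\tau X-\cB_\tau u=y$ is
\begin{equation}\label{eq_least_norm}
X=\cA_\tau^*z,\quad u=-\cB_\tau^*z,\quad z:=(\cA_\tau\cA_\tau^*+\cB_\tau\cB_\tau^*)^{-1}y,
\end{equation}
and its squared norm is $\langle z,y\rangle$.

(i) In the problem started at $t$, it is enough to use controls which depend only on the increments of $W$ after $t$, by Jensen's inequality. Rescale $(t,T)$ to $(0,1)$, with $\tau=T-t$. By \eqref{eq_least_norm} and polarization,
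\begin{equation*}
p(T-\tau)=\tau^{\beta+H-1/2}\bigl\langle(\cA_\tau\cA_\tau^*+\cB_\tau\cB_\tau^*)^{-1}k_\beta,k_{H+1/2}\bigr\rangle_{L^2_\bF(0,1)}.
\end{equation*}
The inner product is real analytic in $\tau>0$. As $\tau\downarrow0$, it tends to $\int^1_0k_\beta k_{H+1/2}>0$. Hence its zeros are isolated.

(ii) We work on $(0,T)$ and use \eqref{eq_least_norm} with $\tau=1$ and $y=x+\mathsf s\cK_21$. Suppose that $\mathsf c\hat X+\mathsf d\hat u+\mathsf s=0$. Then $(\bE\hat X,\bE\hat u)$ also solves the state equation, and its cost is no larger. By uniqueness, $\hat X$ and $\hat u$ are deterministic.

The operator $\cK_2^*$ annihilates deterministic functions. The operator $\cK_1^*$ acts on them as a backward fractional integral, which is injective and quasinilpotent. Since $\cA_1^*$ is injective, $z$ must be the deterministic function $(I-\mathsf a\cK_1^*)^{-1}\hat X$. Our supposition becomes
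\begin{equation*}
\mathsf cz-(\mathsf a\mathsf c+\mathsf b\mathsf d)\cK_1^*z=-\mathsf s.
\end{equation*}
If $(\mathsf c,\mathsf b\mathsf d)\neq0$, the operator on the left is injective. Otherwise $\mathsf s\neq0$, and there is no solution. So there is at most one $z$, and $z$ determines $x$. When $\mathsf s=0$, we get $z=0$ and $x=0$.
\end{proof}

\begin{lemm}\label{lemm_Gaussian}
Consider \eqref{eq_additive} with $\beta>1/2$, $H>0$ and $(\beta,H)\neq(1,1/2)$. For a.e.\ $t$ sufficiently close to $T$, $(\hat X(t),\hat u(t))$ is a nondegenerate Gaussian vector in $\bR^{2d}$.
\end{lemm}

\begin{proof}
By martingale representation, $u(t)=\bE u(t)+\int^t_0\mathsf u(t,r)\,\diff W(r)$ and $X(t)=\bE X(t)+\int^t_0\mathsf x(t,r)\,\diff W(r)$. The state equation and the cost split into one problem for the means and one problem for each $r$. At the optimum the means vanish, and the kernels are deterministic multiples of the identity. Regarded as scalars, they satisfy
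\begin{equation}\label{eq_kernels}
\mathsf x(t,r)=k_{H+1/2}(t-r)+\int^t_rk_\beta(t-s)\mathsf u(s,r)\,\diff s,\quad\mathsf u(t,r)=-\int^T_tk_\beta(s-t)\mathsf x(s,r)\,\diff s.
\end{equation}
We must show that $\mathsf x(t,\cdot)$ and $\mathsf u(t,\cdot)$ are linearly independent in $L^2(0,t)$.

Comparison with the zero control gives $\|\mathsf x(\cdot,r)\|_{L^2(r,T)}\leq K(T-r)^H$. By \eqref{eq_kernels}, it follows that
\begin{equation*}
|\mathsf u(t,r)|\leq K(T-r)^{H+\beta-1/2},\quad\mathsf x(t,r)=k_{H+1/2}(t-r)+O((T-r)^{H+2\beta-1/2}).
\end{equation*}
Write $\tau=T-t$ and $r=t-\tau y$. As $\tau\downarrow0$, uniformly in $y\in[1,2]$,
\begin{equation*}
\frac{\mathsf u(t,r)}{\mathsf x(t,r)}=-\tau^\beta\int^1_0k_\beta(s)(1+s/y)^{H-1/2}\,\diff s+O(\tau^{3\beta}).
\end{equation*}
If $H\neq1/2$, the integral is strictly monotone in $y$. The ratio is then not a.e.\ constant for small $\tau$.

Let $H=1/2$ and $\beta\neq1$, and put $F(t,r):=\int^t_rk_\beta(t-s)k_{\beta+1}(T-s)\,\diff s$. One more iteration of \eqref{eq_kernels} gives $\mathsf x=1-F+O((T-r)^{4\beta})$ and
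\begin{equation*}
\frac{\mathsf u(t,r)}{\mathsf x(t,r)}=-k_{\beta+1}(\tau)+\int^T_tk_\beta(s-t)\{F(s,r)-F(t,r)\}\,\diff s+O(\tau^{5\beta}).
\end{equation*}
The integral is $\tau^{3\beta}$ times a function of $y$ alone. Its derivative in $r$ is
\begin{equation*}
-k_{\beta+1}(T-r)\int^T_tk_\beta(s-t)\{k_\beta(s-r)-k_\beta(t-r)\}\,\diff s,
\end{equation*}
which is nonzero because $k_\beta$ is strictly monotone. Again the ratio is not a.e.\ constant for small $\tau$.
\end{proof}


\begin{thebibliography}{99}

\bibitem{AbMiPh21}
E.~Abi Jaber, E.~Miller and H.~Pham, Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation, \emph{Ann. Appl. Probab.} 31 (2021), 2244--2274.

\bibitem{BoRoSh16}
V.~I.~Bogachev, M.~R\"ockner and S.~V.~Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations, \emph{J. Funct. Anal.} 271 (2016), 1262--1300.

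\bibitem{Fl78}
W.~H.~Fleming, Exit probabilities and optimal stochastic control, \emph{Appl. Math. Optim.} 4 (1978), 329--346.

\bibitem{FoPr10}
N.~Fournier and J.~Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010), 343--360.

\bibitem{FrGeWi25}
M.~Friesen, S.~Gerhold and K.~Wiedermann, Failure of the Markov property for stochastic Volterra equations, arXiv:2512.08926.

\bibitem{GoWa24}
J.~Gong and T.~Wang, Causal feedback strategies for controlled stochastic Volterra systems: a unified treatment, arXiv:2406.11009.

\bibitem{Gr14}
L.~Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.

\bibitem{HaWa1}
Y.~Hamaguchi and T.~Wang, Linear-quadratic stochastic Volterra controls I: Causal feedback strategies, \emph{Stochastic Process. Appl.} (2024); arXiv:2204.08333.

\bibitem{HaWa2}
Y.~Hamaguchi and T.~Wang, Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati--Volterra equations, \emph{ESAIM Control Optim. Calc. Var.} (2024); arXiv:2204.10239. Statements are numbered as in the arXiv version of April 2022.

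\bibitem{HaLiYo21}
S.~Han, P.~Lin and J.~Yong, Causal state feedback representation for linear quadratic optimal control problems of singular Volterra integral equations, arXiv:2109.07720.

\bibitem{Kr80}
N.~V.~Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{MiSa99}
S.~Mitter and A.~Sahai, Information and control: Witsenhausen revisited, in \emph{Learning, Control and Hybrid Systems}, Springer, 1999, 281--293.

\bibitem{Po99}
I.~Podlubny, \emph{Fractional Differential Equations}, Academic Press, 1999.

\bibitem{Po48}
H.~Pollard, The completely monotonic character of the Mittag-Leffler function $E_a(-x)$, \emph{Bull. Amer. Math. Soc.} 54 (1948), 1115--1116.

\bibitem{PrYo96}
A.~J.~Pritchard and Y.~You, Causal feedback optimal control for Volterra integral equations, \emph{SIAM J. Control Optim.} 34 (1996), 1874--1890.

\bibitem{WaYoZh22}
H.~Wang, J.~Yong and C.~Zhou, Linear-quadratic optimal controls for stochastic Volterra integral equations: Causal state feedback and path-dependent Riccati equations, arXiv:2204.08694.

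\bibitem{Wi68}
H.~S.~Witsenhausen, A counterexample in stochastic optimum control, \emph{SIAM J. Control} 6 (1968), 131--147.

\bibitem{YuLi12}
S.~Y\"uksel and T.~Linder, Optimization and convergence of observation channels in stochastic control, \emph{SIAM J. Control Optim.} 50 (2012), 864--887.

\end{thebibliography}

\end{document}
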